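\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Spike Detection}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathrm O}
\newcommand{\oo}{\mathrm o}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dMP}{\mathrm{dMP}}
\newcommand{\ASD}{\mathrm{ASD}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}

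\title[A variational approach to Lanczos-based spike detection]{A Variational Approach to Lanczos-Based Spike Detection in Large Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
Abi Younes, Ding and Trogdon showed that $\OO(\log N)$ Lanczos steps on an $N\times N$ spiked sample covariance matrix recover the number of spikes, the outliers and the asymptotic spectral distribution. We give a short proof of their theorem without Riemann--Hilbert analysis. The square of each Cholesky entry of the Lanczos matrix is a ratio of two minima over monic polynomials. These minima are monotone in the measure, so the stability and the exponential convergence of the entries both follow from elementary inequalities. From random matrix theory we need only the known locations of the eigenvalues. We also correct one quantifier: for failure probability $N^{-D}$, the constant in front of $\log N$ has to depend on $D$.
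\end{abstract}

\maketitle

\section{Introduction}

In the spiked covariance model \cite{Johnstone}, a few population eigenvalues stand apart from the rest. When they are large enough, each one produces an outlier in the spectrum of the sample covariance matrix $W$ \cite{BBP}, and one wants to count them. Abi Younes, Ding and Trogdon \cite{ADT} do this without diagonalizing $W$. They run the Lanczos iteration from a random vector, continue the Cholesky factor of the resulting Jacobi matrix by constants, and count the poles of the associated Stieltjes transform. Their consistency proof combines Riemann--Hilbert asymptotics for orthogonal polynomials, a Riemann--Hilbert perturbation theory \cite{DT}, and an anisotropic local law for the spiked model.

In this paper we prove consistency by studying a single quantity,
\begin{equation}\label{eq:H}
H_k(\mu)=\min\Big\{\int p^2\dd\mu \;:\; p \text{ is a real monic polynomial of degree } k\Big\}.
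\end{equation}
The squared Cholesky entries for a measure $\mu$ are ratios of such minima for $\mu$ and for $x\mu(\mathrm dx)$. A relative bound on the integrals in \eqref{eq:H} passes to the minima, and so to the output of the algorithm. No estimate for the orthogonal polynomials of the random measure is needed.

The argument uses three elementary tools. Integration by parts compares the bulk of the random measure with its limit. Lagrange interpolation, damped by a Chebyshev polynomial, removes the outliers. Polynomial approximation reduces what remains to a Bernstein--Szeg\H o weight, for which $H_k$ is explicit.

\subsection{The model and the detection problem}
Let $X$ be a real $N\times M$ matrix with independent, identically distributed entries. We assume that, for constants $\tau\in(0,1)$ and $C_k$,
\begin{equation}\label{eq:X}
\tau\le N/M\le\tau^{-1},\qquad \E x_{ij}=0,\qquad \E x_{ij}^2=M^{-1},\qquad \E|\sqrt M x_{ij}|^k\le C_k\quad(k\ge1).
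\end{equation}
Let $\Sigma_0$ be a deterministic symmetric matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_N>0$. For a fixed integer $r$, form $\Sigma$ by raising the first $r$ eigenvalues to $\tilde\sigma_1\ge\dots\ge\tilde\sigma_r$ and keeping the eigenvectors. Set
\[
W=\Sigma^{1/2}XX^*\Sigma^{1/2}=\sum_{i=1}^N\lambda_i\vec u_i\vec u_i^*,\qquad W_0=\Sigma_0^{1/2}XX^*\Sigma_0^{1/2},
\]
with $\lambda_1\ge\dots\ge\lambda_N$. Under Assumption~\ref{as:model} below, the asymptotic spectral distribution (ASD) of $W$ has a density on one interval $[\gamma_-,\gamma_+]$, and $\lambda_1,\dots,\lambda_r$ lie near deterministic points $\gamma_1\ge\dots\ge\gamma_r>\gamma_+$.

\begin{problem}
Recover $r$, and estimate $\gamma_1,\dots,\gamma_r$ and the ASD, from $\OO(\log N)$ products of $W$ with a vector.
\end{problem}

\subsection{An overview of the proof}
The Lanczos iteration started at a unit vector $\vec b$ computes the Jacobi matrix of the eigenvector empirical spectral distribution (VESD)
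\[
\mu_{W,\vec b}=\sum_{i=1}^N w_i\delta_{\lambda_i},\qquad w_i=|\vec u_i^*\vec b|^2 .
\]
Following \cite{ADT}, we compare it with a measure $\nu$ that has the same atoms outside the bulk, but whose bulk is the absolutely continuous part $\rho$ of the ASD. We then track $H_k$ along the chain
\[
\mu_{W,\vec b}\ \xrightarrow{\ \text{Lemma \ref{lem:pert}}\ }\ \nu\ \xrightarrow{\ \text{Lemma \ref{lem:atoms}}\ }\ Q^2\rho\ \xrightarrow{\ \text{Lemma \ref{lem:szego}}\ }\ \musc/P .
\]
Here $Q$ is the monic polynomial that vanishes at the atoms, $\musc$ is a semicircle law, and $P$ is a polynomial. The outcome is that the Jacobi operator built by the algorithm is close in norm to that of $\nu$. The min--max principle then counts the poles. Theorems~\ref{thm:ASD} and~\ref{thm:spikes}, which correspond to \cite[Theorems 6.1 and 6.2]{ADT}, say the following.

\begin{theorem*}[Informal]
For each $D>0$ there is a $C$ such that, with probability at least $1-N^{-D}$, a run of $n=\lceil C\log N\rceil$ Lanczos steps returns $r$ exactly. The same run estimates the edges, the outliers and the Stieltjes transform of the ASD at the rate $N^{-1/2+\epsilon}$.
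\end{theorem*}

In \cite{ADT}, one sufficiently large $C$ is said to serve for every $D$. Appendix~\ref{app} shows that this is not so, because the weight $w_1$ is polynomially small with polynomially small probability. Apart from this necessary change, we add no hypothesis and weaken no conclusion. Our theorems also allow $n/\log N\to\infty$ arbitrarily slowly, and then the conclusions do hold for every $D$.

\subsection{Review and discussion of earlier approaches}
The work closest to ours falls into two groups.
\begin{itemize}
\item \textbf{Stability of recurrence coefficients.} The conditioning of the map from modified moments to recurrence coefficients is studied in \cite{BB,Fischer}. Garza-Vargas and Kulkarni \cite{GK} use the Kolmogorov distance and Hankel determinants to locate the first $\OO(\sqrt{\log N})$ Lanczos coefficients. They also use a variational principle to show that short runs miss outliers. Ding and Trogdon \cite{DT} reach $n\ll N^{1/6}$ through a Riemann--Hilbert problem. Chen and Trogdon \cite{CT} bound modified moments under hypotheses like those of Lemma~\ref{lem:pert}, with similar polynomial growth estimates. They pass from moments to coefficients by Riemann--Hilbert analysis, where we use Lemma~\ref{lem:ratio}.
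\item \textbf{Asymptotics for analytic weights with point masses.} The exponential convergence used in \cite{ADT} comes from the Riemann--Hilbert method \cite{DT,KMVV}. For a fixed measure it is also part of Jost function theory \cite{Simon}. Our ingredients are older. Lemma~\ref{lem:ratio} is a form of Stieltjes' formulas for continued fraction coefficients, and Lemma~\ref{lem:szego} is the method of Bernstein and Szeg\H o \cite{Szego}. Point masses are treated through extremal problems in \cite{Kaliaguine}, for example. The interpolant in Lemma~\ref{lem:atoms} is of the type used in the Kaniel--Paige--Saad bounds \cite{Saad}; see \cite{LGH} for related filters in spiked models.
\end{itemize}
Our contribution is to show that these devices, once made uniform in the small masses and gaps, give the whole consistency theorem. The methods of \cite{DT} also handle longer runs, several intervals and fluctuations, none of which the theorem requires.

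\subsection{Organization and conventions}
Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:jacobi} proves the asymptotics of the Cholesky entries, and Section~\ref{sec:rmt} collects the probabilistic input. Section~\ref{sec:analysis} analyzes the Lanczos output, and Section~\ref{sec:main} deduces consistency. Appendix~\ref{app} is not used in the proof.

The constants $\theta\in(0,1)$, $c_0$, $C_0$, $k_0$, and those implied by $\OO(\cdot)$, depend only on $\tau$ and $r$. An event has \emph{overwhelming probability} if, for each $D$, it fails with probability at most $N^{-D}$ for large $N$. We write $m_\mu(z)=\int(x-z)^{-1}\dd\mu$, and $x\mu$ for the measure $x\,\mu(\mathrm dx)$. Polynomials are real and arithmetic is exact.

\section{The Lanczos iteration and the detection algorithm}\label{sec:alg}

\subsection{The Lanczos iteration}
Let $\mu$ be a finite, compactly supported measure on $[0,\infty)$ with at least $n$ support points in $(0,\infty)$. Let $p_0,\dots,p_{n-1}$ be its orthonormal polynomials, with positive leading coefficients. The Jacobi matrix
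\[
J_n(\mu)=\Big(\int x\,p_ip_j\dd\mu\Big)_{0\le i,j<n}
\]
is tridiagonal and positive definite, and does not change when $\mu$ is multiplied by a constant. Its Cholesky factor is lower bidiagonal, with diagonal entries $\alpha_k(\mu)>0$ and subdiagonal entries $\beta_k(\mu)>0$, indexed from $k=0$. After $n$ steps on $(W,\vec b)$, the Lanczos iteration returns $J_n(\mu_{W,\vec b})$.

For infinite support we write $\cJ(\mu)=\cL(\mu)\cL(\mu)^*$ for the semi-infinite versions. We use two textbook facts; see \cite[Chapter 2]{Deift} and \cite[Section XIII.4]{RS}.
\begin{enumerate}
\item[(J1)] Each bounded Jacobi operator with positive off-diagonal entries is $\cJ(\mu)$ for a unique probability measure $\mu$. It is unitarily equivalent to multiplication by $x$ on $L^2(\mu)$, and $\vec e_1^*(\cJ(\mu)-z)^{-1}\vec e_1=m_\mu(z)$. Thus its isolated eigenvalues are simple and are the poles of $m_\mu$.
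\item[(J2)] If the two diagonals of a lower bidiagonal $\cL$ converge to $\alpha,\beta>0$, then $\cL\cL^*$ has essential spectrum $[(\alpha-\beta)^2,(\alpha+\beta)^2]$. This is Weyl's theorem on compact perturbations.
\end{enumerate}

\subsection{The estimators}
The following is \cite[Algorithms P.2 and P.3]{ADT} with one random vector, as in the main theorems there. The parameters are $n$, an averaging window $1\le q\le n/2$, and $0<\delta<1/2$.
\begin{enumerate}
\item Draw $\vec b$ uniformly from $\mathbb S^{N-1}$, independently of $X$. Run $n$ Lanczos steps and compute $\widehat\alpha_k=\alpha_k(\mu_{W,\vec b})$ and $\widehat\beta_k=\beta_k(\mu_{W,\vec b})$ for $k\le n-2$.
\item Let $\widehat\alpha,\widehat\beta$ be the averages of $\widehat\alpha_k,\widehat\beta_k$ over $n-q-1\le k\le n-2$. Let $\cL_0$ be the semi-infinite lower bidiagonal matrix whose column $k$ holds $(\widehat\alpha_k,\widehat\beta_k)$ if $k<n-q-1$, and $(\widehat\alpha,\widehat\beta)$ otherwise.
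\item Set $\cJ_0=\cL_0\cL_0^*$, $\ \widehat\gamma_\pm=(\widehat\alpha\pm\widehat\beta)^2$ and $\widehat m_0(z)=\vec e_1^*(\cJ_0-z)^{-1}\vec e_1$.
\item Return the poles $\widehat\gamma_1>\dots>\widehat\gamma_{\widehat r}$ of $\widehat m_0$ in $(\widehat\gamma_++N^{-\delta},\infty)$, and their number $\widehat r$.
\end{enumerate}
In practice $\widehat m_0$ is evaluated by a finite continued fraction, which we do not need.

\section{Jacobi matrices, Cholesky factors and an extremal problem}\label{sec:jacobi}

\subsection{A variational formula for the Cholesky entries}
The minimum in \eqref{eq:H} is attained by the monic orthogonal polynomial, so $p_k$ has leading coefficient $H_k(\mu)^{-1/2}$.

\begin{lemma}\label{lem:ratio}
For $\mu$ as in Section~\ref{sec:alg} and $k\le n-2$,
\[
\alpha_k(\mu)^2=\frac{H_k(x\mu)}{H_k(\mu)},\qquad \beta_k(\mu)^2=\frac{H_{k+1}(\mu)}{H_k(x\mu)}.
\]
\end{lemma}
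\begin{proof}
The matrix $J_n(\mu)$ is the Gram matrix of $p_0,\dots,p_{n-1}$ in $L^2(x\mu)$. Hence $\alpha_k$ is the distance in $L^2(x\mu)$ from $p_k$ to the polynomials of lower degree, which is $(H_k(x\mu)/H_k(\mu))^{1/2}$. Comparing leading coefficients gives $\alpha_k\beta_k=\int xp_kp_{k+1}\dd\mu=(H_{k+1}(\mu)/H_k(\mu))^{1/2}$.
\end{proof}

\subsection{Exponential asymptotics}
Let $I=[\gamma_-,\gamma_+]$ and $g=(\gamma_+-\gamma_-)/4$. The semicircle law on $I$ is $\musc(\mathrm dx)=(2\pi g^2)^{-1}\sqrt{(\gamma_+-x)(x-\gamma_-)}\dd x$. Its orthonormal polynomials are the Chebyshev polynomials
\[
U_k(x)=\zeta^k+\zeta^{k-2}+\dots+\zeta^{-k},\qquad x=\tfrac12(\gamma_++\gamma_-)+g(\zeta+\zeta^{-1}),\quad|\zeta|\ge1 .
\]
On $I$ we have $|\zeta|=1$. For real $x\notin I$, the number $\zeta$ is real and $\dist(x,I)=g(|\zeta|+|\zeta|^{-1}-2)$. Therefore
\begin{align}
|U_k(x)|&\le(k+1)\exp\big(k\sqrt{\dist(x,I)/g}\,\big), && x\in\R,\label{eq:Uup}\\
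|U_k(x)|&\ge\big(1+\dist(x,I)/g\big)^k, && x\in\R\setminus I.\label{eq:Ulow}
\end{align}

\begin{assumption}\label{as:measure}
The measure $\nu=\rho+\sum_{j=1}^s v_j\delta_{x_j}$, with $s\le r+1$, satisfies the following for some $\omega\in(0,1/2]$.
\begin{enumerate}
\item The measure $\rho$ is \emph{regular}. This means that $\gamma_-$, $\gamma_+$ and $\gamma_+-\gamma_-$ lie in $[\tau,\tau^{-1}]$, and that $\rho=h\musc$, where $h>0$ on $I$ and both $h$ and $1/h$ are analytic and bounded by $\tau^{-1}$ on the complex $\tau$-neighborhood of $I$.
\item Each $x_j$ lies in $\{0\}\cup(\gamma_+,\infty)$, and $\tau\le\dist(x_j,I)\le\tau^{-1}$.
\item We have $v_j\ge\omega$, and $|x_i-x_j|\ge\omega$ for $i\ne j$.
\end{enumerate}
\end{assumption}

Put $Q(x)=\prod_j(x-x_j)$. After decreasing $\tau$, the measure $Q^2\rho$ is regular as well, and $x\nu$ satisfies the assumption with $\tau\omega$ in place of $\omega$. We first treat a measure without atoms.

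\begin{lemma}\label{lem:szego}
If $\rho$ is regular, there is $A>0$ such that $H_k(\rho)=Ag^{2k}\exp(\OO(\theta^k))$ for $k\ge k_0$.
\end{lemma}
\begin{proof}
An affine change of variable reduces the claim to $I=[-2,2]$, where $g=1$. Since $1/h$ is analytic and bounded near $I$, its Chebyshev series converges geometrically \cite[Theorem 8.2]{Trefethen}. Truncating it gives a polynomial $P$ of degree at most $k$ with $hP=1+\OO(\theta^k)$ on $I$. For $k\ge k_0$ we have $P>0$ on $I$, and the monotonicity of \eqref{eq:H} gives
\begin{equation}\label{eq:sandwich}
H_j(\rho)=H_j(\musc/P)\exp(\OO(\theta^k))\quad\text{uniformly in } j.
\end{equation}

We claim that $H_j(\musc/P)$ is the same for all $j\ge k$. Write $x=2\cos t$ and $\zeta=e^{\mathrm it}$. By the Fej\'er--Riesz factorization \cite[Section 1.2]{Szego}, $P(x)=a|\varphi(\zeta)|^2$. Here $a>0$, and $\varphi(\zeta)=\sum_{i\le k}\varphi_i\zeta^i$ is a real polynomial with $\varphi_0=1$ and no zeros in $|\zeta|\le1$. The polynomial $p=\sum_i\varphi_iU_{j-i}$ is monic of degree $j$, and $p(x)\sin t=\im\big(\zeta^{j+1}\overline{\varphi(\zeta)}\big)$. Thus, for $i\le j$,
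\[
\int p\,U_i\,\frac{\mathrm d\musc}{P}=\frac1{\pi a}\int_0^{2\pi}\im\Big(\frac{\zeta^{j+1}}{\varphi(\zeta)}\Big)\sin((i+1)t)\dd t=\frac{\delta_{ij}}{a},
\]
because the power series of $\zeta^{j+1}/\varphi(\zeta)$ starts with $\zeta^{j+1}$. So $p$ is the monic orthogonal polynomial, and $H_j(\musc/P)=1/a$.

By \eqref{eq:sandwich}, $\log H_j(\rho)-\log H_k(\rho)=\OO(\theta^k)$ for all $j\ge k\ge k_0$. Cauchy's criterion finishes the proof.
\end{proof}

The next lemma shows that an atom has the effect of a forced zero, even when its mass is small.

\begin{lemma}\label{lem:atoms}
Under Assumption~\ref{as:measure}, for $k\ge s$,
\[
H_k(\nu)\le H_{k-s}(Q^2\rho)\le\big(1+\OO(\omega^{-s}\theta^k)\big)^2H_k(\nu).
\]
\end{lemma}
\begin{proof}
The first inequality follows by restricting \eqref{eq:H} to multiples of $Q$. For the second, let $p$ attain $H=H_k(\nu)$. Then $\|p\|_{L^2(\rho)}\le H^{1/2}$ and $|p(x_j)|\le(H/\omega)^{1/2}$. The polynomial
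\[
R(x)=\sum_{j=1}^s p(x_j)\,\frac{U_{k-s}(x)}{U_{k-s}(x_j)}\prod_{i\ne j}\frac{x-x_i}{x_j-x_i}
\]
has degree less than $k$ and agrees with $p$ at each $x_j$. By \eqref{eq:Uup} and \eqref{eq:Ulow}, $|R|=\OO(\omega^{-s}\theta^k)H^{1/2}$ on $I$. Since $(p-R)/Q$ is a monic polynomial of degree $k-s$,
\[
H_{k-s}(Q^2\rho)^{1/2}\le\|p-R\|_{L^2(\rho)}\le\big(1+\OO(\omega^{-s}\theta^k)\big)H^{1/2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tail}
Under Assumption~\ref{as:measure}, there are $\alpha,\beta>0$ with $(\alpha\pm\beta)^2=\gamma_\pm$ such that
\[
|\alpha_k(\nu)-\alpha|+|\beta_k(\nu)-\beta|=\OO(\omega)\qquad\text{for all }k\ge C_0\log(1/\omega).
\]
\end{corollary}
\begin{proof}
Put $\varepsilon_k=\omega^{-r-1}\theta^k$. Lemmas~\ref{lem:szego} and~\ref{lem:atoms} give $A,B>0$ such that, for $k>k_0+r$,
\[
H_k(\nu)=Ag^{2k}e^{\OO(\varepsilon_k)},\qquad H_k(x\nu)=Bg^{2k}e^{\OO(\varepsilon_k)}.
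\]
By Lemma~\ref{lem:ratio}, $\alpha_k(\nu)=\alpha e^{\OO(\varepsilon_k)}$ and $\beta_k(\nu)=\beta e^{\OO(\varepsilon_k)}$, where $\alpha=\sqrt{B/A}$ and $\beta=g/\alpha$. The essential spectrum of $\cJ(\nu)$ is $I$ by (J1), so (J2) gives $(\alpha\pm\beta)^2=\gamma_\pm$. In particular $\alpha,\beta=\OO(1)$. Finally, $\varepsilon_k\le\omega$ for $k\ge C_0\log(1/\omega)$ if $C_0$ is large.
\end{proof}

\section{Large sample covariance matrices and the VESD}\label{sec:rmt}

\subsection{The deformed Marchenko--Pastur law and the eigenvalues}
The deformed Marchenko--Pastur law $\mu_\dMP$ is the probability measure whose Stieltjes transform satisfies, for $\im z>0$,
\[
z=f(m_\dMP(z)),\qquad f(m)=-\frac1m+\frac1M\sum_{i=1}^N\frac1{m+\sigma_i^{-1}} .
\]
From now on, $\rho$ is the restriction of $(M/N)\mu_\dMP$ to $(0,\infty)$. Its mass is $N_*/N$, where $N_*=\min(N,M)$. The ASD and the asymptotic outliers are
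\[
\mu_\ASD=\rho+(1-N_*/N)\delta_0,\qquad\gamma_j=f(-1/\tilde\sigma_j)\quad(j\le r).
\]
We write $m_\ASD$ for the Stieltjes transform of $\mu_\ASD$.

\begin{assumption}\label{as:model}
For all large $N$:
\begin{enumerate}
\item[(a)] \textbf{Entries.} Condition \eqref{eq:X} holds.
\item[(b)] \textbf{Bulk.} The measure $\rho$ is regular on an interval $I=[\gamma_-,\gamma_+]$. For all $i$, we have $\tau\le\sigma_i\le\tau^{-1}$ and $|\sigma_i^{-1}+m_\dMP(\gamma_\pm)|\ge\tau$.
\item[(c)] \textbf{Spikes.} For $j\le r$, we have $-1/m_\dMP(\gamma_+)+\tau\le\tilde\sigma_j\le\tau^{-1}$.
\item[(d)] \textbf{Spacing.} For $0<t<\tau$, we have $\Prb\big(\min_{i<j\le r}\sqrt N|\lambda_i-\lambda_j|<t\big)\le t^\tau$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 2]{ADT}, with the constants merged into $\tau$ and with an absolute value in (b), as in \cite[Definition 2.7]{KY}. It covers both $N<M$ and $N>M$. We quote two published results on eigenvalue locations. They are our only input from random matrix theory.

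\begin{theorem}[Knowles--Yin, Ding--Yang]\label{thm:input}
Suppose Assumption~\ref{as:model}(a,b,c) holds, and fix $\epsilon>0$. Define $\xi_i\in I$ by $\rho((\xi_i,\infty))=(i-\frac12)/N$. With overwhelming probability,
\[
\max_{i\le N_*}|\lambda_i(W_0)-\xi_i|\le N^{-2/3+\epsilon},\qquad\max_{j\le r}|\lambda_j-\gamma_j|\le N^{-1/2+\epsilon}.
\]
\end{theorem}
The first bound is a weak form of rigidity \cite[Theorem 3.12]{KY}. The second is \cite[Theorem 3.6]{DY} with $B$ the identity. It is applied after truncating the entries at $N^{-1/2+\epsilon/2}$, which leaves $X$ unchanged with overwhelming probability.

The point $\gamma_j$ is the solution in $(\gamma_+,\infty)$ of $m_\dMP(x)=-1/\tilde\sigma_j$. On that interval $|m_\dMP(x)|\le(x-\gamma_+)^{-1}$, and the square-root density gives $m_\dMP(x)-m_\dMP(\gamma_+)=\OO(\sqrt{x-\gamma_+})$. Hence (c) implies
\begin{equation}\label{eq:gap}
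c_0\le\gamma_j-\gamma_+\le\tau^{-1},\qquad j\le r.
\end{equation}

\subsection{The VESD at a uniform vector}
Since $\lambda_i=0$ for $i>N_*$, we can write $\mu_{W,\vec b}=\tilde\rho+\kappa$, where
\[
\tilde\rho=\sum_{r<i\le N_*}w_i\delta_{\lambda_i},\qquad\kappa=\sum_{j\le r}w_j\delta_{\lambda_j}+\Big(\sum_{i>N_*}w_i\Big)\delta_0 .
\]
The comparison measure is $\nu=\rho+\kappa$.

\begin{lemma}\label{lem:event}
Suppose Assumption~\ref{as:model} holds. Fix $0<\epsilon<1/2$ and put $\eta=N^{-1/2+\epsilon}$. With overwhelming probability,
\begin{gather}
\max_{j\le r}|\lambda_j-\gamma_j|\le\eta,\qquad\max_{k\le N}|w_1+\dots+w_k-k/N|\le\eta,\label{eq:weights}\\
\operatorname{supp}\tilde\rho\subset[\gamma_--\eta,\gamma_++\eta],\qquad\sup_{x\in\R}|(\tilde\rho-\rho)((x,\infty))|\le\eta.\label{eq:kolm}
\end{gather}
Moreover, for each $D>0$ there is $A=A(D,\tau)\ge1$ such that, for large $N$, with probability at least $1-\frac12N^{-D}$,
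\begin{equation}\label{eq:lower}
\min_{i\le N}w_i\ge N^{-A},\qquad\min_{i<j\le r}|\lambda_i-\lambda_j|\ge N^{-A}.
\end{equation}
\end{lemma}
\begin{proof}
Given $X$, the vector $(\vec u_i^*\vec b)_i$ is uniform on the sphere. The sum $w_1+\dots+w_k$ is a $2$-Lipschitz function of this vector, with mean $k/N$. It therefore deviates from $k/N$ by more than $\eta$ with probability at most $2e^{-c_0N\eta^2}$ \cite[Theorem 5.1.4]{Vershynin}. A union bound and Theorem~\ref{thm:input} give \eqref{eq:weights}.

The matrix $X^*\Sigma X-X^*\Sigma_0X$ is positive semidefinite of rank at most $r$. Interlacing and Theorem~\ref{thm:input} give $\xi_i-\eta\le\lambda_i\le\xi_{i-r}+\eta$ for $r<i\le N_*$, which locates the support of $\tilde\rho$. Since $\rho$ has a bounded density, the number of these $\lambda_i$ above $x$ is $N\rho((x,\infty))+\OO(N\eta)$. Their indices are consecutive, so \eqref{eq:weights} gives $\tilde\rho((x,\infty))=\rho((x,\infty))+\OO(\eta)$. Starting from $\epsilon/2$ removes the implied constant.

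A coordinate of a uniform unit vector has density at most $\sqrt N$. Together with (d), this shows that \eqref{eq:lower} fails with probability at most $2N^{(3-A)/2}+N^{\tau(1/2-A)}$.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

\subsection{Perturbation of the Cholesky entries}
The next lemma is deterministic, and its constants do not depend on $\kappa$.

\begin{lemma}\label{lem:pert}
Let $\rho$ be regular, let $\tilde\rho$ be a measure satisfying \eqref{eq:kolm}, and let $\kappa$ be a finite, compactly supported measure on $[0,\infty)$. Put $\mu=\tilde\rho+\kappa$ and $\nu=\rho+\kappa$. If $n^4\eta\le c_0$, then $\mu$ has at least $n$ support points in $(0,\infty)$, and
\[
\frac{\alpha_k(\mu)}{\alpha_k(\nu)}=1+\OO(n^4\eta),\qquad\frac{\beta_k(\mu)}{\beta_k(\nu)}=1+\OO(n^4\eta),\qquad k\le n-2 .
\]
\end{lemma}
\begin{proof}
Let $p\ne0$ have degree less than $n$, and let $F$ be $p^2$ or $xp^2$. Expand $p$ in $U_0,\dots,U_{n-1}$. By Cauchy--Schwarz and \eqref{eq:Uup}, on $I_\eta=[\gamma_--\eta,\gamma_++\eta]\subset(0,\infty)$ we have
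\[
0\le F\le\OO(n^3)\int p^2\dd\musc\le\OO(n^3)\int F\dd\rho .
\]
The polynomial $F$ has at most $2n$ intervals of monotonicity, so integration by parts gives
\[
\Big|\int F\dd(\tilde\rho-\rho)\Big|\le\eta\Big(F(\gamma_--\eta)+\int_{I_\eta}|F'|\dd x\Big)\le(2n+1)\,\eta\max_{I_\eta}F\le\OO(n^4\eta)\int F\dd\rho .
\]
Because $\int F\dd\kappa\ge0$, it follows that
\[
\int F\dd\mu=\big(1+\OO(n^4\eta)\big)\int F\dd\nu .
\]
For $c_0$ small this shows that $\int xp^2\dd\mu>0$ for every such $p$, which proves the claim about the support. Now minimize over monic $p$ of each degree and apply Lemma~\ref{lem:ratio}.
\end{proof}

\subsection{The extended Jacobi operator}

\begin{theorem}\label{thm:norm}
Suppose Assumption~\ref{as:model} holds. For each $D>0$ there is $C=C(D,\tau,r)$ with the following property. Let
\begin{equation}\label{eq:n}
C\log N\le n\le N^{\oo(1)},
\end{equation}
fix $0<\epsilon<1/2$, and put $\eta=N^{-1/2+\epsilon}$. For large $N$, with probability at least $1-N^{-D}$, the algorithm does not break down, \eqref{eq:weights} and \eqref{eq:lower} hold, and
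\[
\|\cJ_0-\cJ(\nu)\|=\OO(n^4\eta),\qquad|\widehat\gamma_\pm-\gamma_\pm|=\OO(n^4\eta).
\]
\end{theorem}
\begin{proof}
Work on the event where \eqref{eq:weights}--\eqref{eq:lower} hold. By \eqref{eq:gap}, $\nu$ satisfies Assumption~\ref{as:measure} with $\omega=N^{-A}\le\eta$ and a smaller constant $\tau$. Also $\|\cL(\nu)\|^2=\max\operatorname{supp}\nu=\OO(1)$. By Lemma~\ref{lem:pert} there is no breakdown, and $(\widehat\alpha_k,\widehat\beta_k)$ is within $\OO(n^4\eta)$ of $(\alpha_k(\nu),\beta_k(\nu))$ for $k\le n-2$.

Take $C=3C_0A$, so that $n-q-1\ge C_0\log(1/\omega)$ for large $N$. By Corollary~\ref{cor:tail}, $(\alpha_k(\nu),\beta_k(\nu))$ is within $\OO(\eta)$ of $(\alpha,\beta)$ for all $k\ge n-q-1$. Hence $(\widehat\alpha,\widehat\beta)$ is within $\OO(n^4\eta)$ of $(\alpha,\beta)$, which proves the bound on $\widehat\gamma_\pm$. It also follows that every entry of the bidiagonal matrix $\cL_0-\cL(\nu)$ is $\OO(n^4\eta)$. The same bound then holds for its norm, and for the norm of $\cL_0\cL_0^*-\cL(\nu)\cL(\nu)^*$.
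\end{proof}

\section{Statistical consistency of the estimators}\label{sec:main}

In this section Assumption~\ref{as:model} holds, $D>0$ is given, and $n$ satisfies \eqref{eq:n}; for example, $n=\lceil C\log N\rceil$. Both proofs take place on the event of Theorem~\ref{thm:norm}. Since $n^4=N^{\oo(1)}$ and the exponent $\epsilon$ there is arbitrary, it suffices to bound each error by $\OO(n^4\eta)$ in place of $N^{-1/2+\epsilon}$.

\begin{theorem}\label{thm:ASD}
Fix $\epsilon>0$. For large $N$, with probability at least $1-N^{-D}$,
\[
|\widehat\gamma_\pm-\gamma_\pm|\le N^{-1/2+\epsilon},\qquad|\widehat m_0(z)-m_\ASD(z)|\le\frac{N^{-1/2+\epsilon}}{(\im z)^2}\quad\text{for all $z$ with }\im z>0 .
\]
\end{theorem}
\begin{proof}
The first bound is part of Theorem~\ref{thm:norm}. Let $\bar\nu=\nu/\nu(\R)$. By (J1) and the resolvent identity,
\[
|\widehat m_0(z)-m_{\bar\nu}(z)|\le\frac{\|\cJ_0-\cJ(\nu)\|}{(\im z)^2}=\frac{\OO(n^4\eta)}{(\im z)^2}.
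\]
The measures $\nu$ and $\mu_\ASD$ differ only in their atoms, and by \eqref{eq:weights} the difference has total variation $\OO(\eta)$. The same is then true of $\Delta=\bar\nu-\mu_\ASD$, which has mass zero and is supported in $[0,\OO(1)]$. Therefore
\[
|m_{\bar\nu}(z)-m_\ASD(z)|=\Big|\int\frac{x}{z(x-z)}\dd\Delta\Big|=\frac{\OO(\eta)}{(\im z)^2}.\qedhere
\]
\end{proof}

\begin{theorem}[Solution of Spike Detection]\label{thm:spikes}
Fix $0<\delta<1/2$ and $\epsilon>0$. For large $N$, with probability at least $1-N^{-D}$,
\[
\widehat r=r\qquad\text{and}\qquad\max_{j\le r}|\widehat\gamma_j-\gamma_j|\le N^{-1/2+\epsilon}.
\]
\end{theorem}
\begin{proof}
We may assume $\epsilon<1/2-\delta$, so that $n^4\eta=\oo(N^{-\delta})$. For a bounded self-adjoint operator $T$ on $\ell^2$, let
\[
\Lambda_j(T)=\sup_{\dim V=j}\ \min_{\vec v\in V,\ \|\vec v\|=1}\vec v^*T\vec v .
\]
By the min--max principle \cite[Section XIII.1]{RS}, these numbers list the eigenvalues above the essential spectrum in decreasing order. Once those run out, they equal the top of the essential spectrum. Clearly $|\Lambda_j(T)-\Lambda_j(T')|\le\|T-T'\|$.

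By (J1), $\Lambda_j(\cJ(\nu))$ equals $\lambda_j$ for $j\le r$ and $\gamma_+$ for $j>r$. Theorem~\ref{thm:norm} and \eqref{eq:weights} now give
\[
\Lambda_j(\cJ_0)=\gamma_j+\OO(n^4\eta)\quad(j\le r),\qquad\Lambda_{r+1}(\cJ_0)=\widehat\gamma_++\OO(n^4\eta).
\]
Together with \eqref{eq:gap}, this shows that $\Lambda_{r+1}(\cJ_0)<\widehat\gamma_++N^{-\delta}<\Lambda_j(\cJ_0)$ for $j\le r$ and large $N$. The essential spectrum of $\cJ_0$ ends at $\widehat\gamma_+$ by (J2). So, by (J1), the poles of $\widehat m_0$ beyond the threshold are exactly the $r$ distinct points $\Lambda_1(\cJ_0),\dots,\Lambda_r(\cJ_0)$.
\end{proof}

\appendix
\section{The number of iterations and the failure probability}\label{app}

We show that $C$ cannot be chosen independently of $D$, even in the simplest spiked model.

\begin{proposition}
Let $N/M=c\ne1$ be fixed, $\Sigma_0$ the identity, $r=1$, and $\tilde\sigma_1>1+\sqrt c$ fixed. Run the algorithm with $n=\lceil C\log N\rceil$, where $C>0$ is fixed. Then there is $D$ such that $\Prb(\widehat r=0)\ge N^{-D}$ for large $N$. If $C$ is sufficiently large and $q=1$, then also $\Prb(\max_\pm|\widehat\gamma_\pm-\gamma_\pm|\ge c_1)\ge N^{-D}$ for some $c_1>0$.
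\end{proposition}
\begin{proof}
Assumption~\ref{as:model} holds, and $\mu_\ASD$ is the Marchenko--Pastur law. Its Cholesky entries are $\alpha_k=1$ and $\beta_k=\sqrt c$, so $p_k=U_k+\sqrt c\,U_{k-1}$. Fix $\epsilon<1/2-\delta$ and discard the event where \eqref{eq:weights} or \eqref{eq:kolm} fails; its probability is smaller than any power of $N^{-1}$. Put $\nu'=\mu_\ASD+w_1\delta_{\lambda_1}$. Then $\mathrm d\nu/\mathrm d\nu'=1+\OO(\eta)$. By Lemmas~\ref{lem:ratio} and~\ref{lem:pert}, the entries $\widehat\alpha_k,\widehat\beta_k$ are within $\OO(n^4\eta)$ of those of $\nu'$. Note that $w_1$ is independent of $X$, and that $\sqrt{w_1}$ has density at least $c_0\sqrt N$ on $[0,2/\sqrt N]$.

By Cauchy--Schwarz and \eqref{eq:Uup}, there is $B$, depending on $C$, such that $p(\lambda_1)^2\le N^B\int p^2\dd\rho$ whenever $\deg p<n$. The event $w_1\le N^{-B-1}$ has probability at least $c_0N^{-B/2}$. On it, the atom at $\lambda_1$ changes the integrals of $p^2$ and $xp^2$ by a factor $1+\OO(1/N)$. So the entries of $\cL_0$ are within $\OO(n^4\eta)$ of $1$ and $\sqrt c$. Thus $\|\cJ_0\|\le\widehat\gamma_++\OO(n^4\eta)$, and $\widehat r=0$.

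For the edges, let $K_k=\sum_{i\le k}p_i(\lambda_1)^2$. The Gram determinant of $p_0,\dots,p_k$ in $L^2(\nu')$ equals both $1+w_1K_k$ and $\prod_{i\le k}H_i(\nu')/H_i(\mu_\ASD)$. Let $\zeta>1$ correspond to $\lambda_1$, as in the definition of $U_k$, and take $k=n-2$. Then $K_{k\pm1}/K_k=\zeta^{\pm2}+\oo(1)$, and $N\le K_k\le N^{B'}$ for some $B'$ if $C$ is large. So $t=w_1K_k$ lies in $[1,2]$ with probability at least a fixed power of $N^{-1}$. In that case
\[
\alpha_k(\nu')^2\beta_k(\nu')^2=c\,\frac{(1+w_1K_{k+1})(1+w_1K_{k-1})}{(1+w_1K_k)^2}=c\Big(1+\frac{t(\zeta-\zeta^{-1})^2}{(1+t)^2}\Big)+\oo(1).
\]
By \eqref{eq:gap}, $\zeta$ is bounded away from $1$. Hence $\widehat\gamma_+-\widehat\gamma_-=4\widehat\alpha_k\widehat\beta_k$ exceeds $\gamma_+-\gamma_-=4\sqrt c$ by at least a positive constant.
\end{proof}

\end{document}
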